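\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Err}{\mathrm{Err}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Asymptotically Exact Worst Case of Gradient Descent on Convex $(L_0,L_1)$-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite templates were recently used to improve the one-step guarantee of $(L_0,L_1)$-gradient descent on convex $(L_0,L_1)$-smooth functions. This paper shows how far such guarantees can be improved over many steps. We find the worst-case number of iterations over all dimensions, up to a factor $1+o(1)$, in terms of the accuracy $\varepsilon$ and of bounds on the initial distance $R$, function error and gradient norm. The formula holds for each fixed step size $\eta\in(0,2)$ when $L_1R$ and the required error reduction tend to infinity, provided that $L_1^2\varepsilon/L_0\le e^{\theta L_1R}$ for a fixed $\theta<1$. In particular, the regime $\|\nabla f\|\ge L_0/L_1$ lasts $(1+o(1))(3/8)^{2/3}(L_1R)^{4/3}/\eta$ iterations in the worst case, against the known bound $O((L_1R)^2)$. For $L_1R\ll N\ll(L_1R)^{4/3}$, the worst $N$-step contraction factor in this regime is $\exp(-(2+o(1))(\eta N/(L_1R))^2)$. We also prove that the inequalities behind the existing templates, imposed at the iterates and the minimizer, cannot bound the length of the regime by less than a constant times $(L_1R)^{3/2}$.
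\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is convex and its curvature at $x$ is at most $L_0+L_1\|\nabla f(x)\|$ \cite{zhang,chen}. The basic method for this class is $(L_0,L_1)$-gradient descent, or $(L_0,L_1)$-GD:
\begin{equation}\label{gd}
x_{k+1}=x_k-\frac{\eta}{L_0+L_1\|\nabla f(x_k)\|}\nabla f(x_k).
\end{equation}
Let $\|x_0-x_*\|\le R$ and $F_k=f(x_k)-f(x_*)$. For $L_1=0$, the Performance Estimation Problem (PEP) framework gives exact answers \cite{dt,thg}. For example, if $\eta\le1$, the largest possible $F_N$ is $L_0R^2/(4\eta N+2)$.

For $L_1>0$ the method must first cross the large-gradient regime $\|\nabla f\|\ge L_0/L_1$. For \eqref{gd} and closely related step sizes, the known complexity bounds are $O(L_0R^2/\varepsilon+(L_1R)^2)$ \cite{gorbunov} and $O(L_0R^2/\varepsilon+L_1R\ln(F_0/\varepsilon))$ \cite{vankov,lobanov}; see also \cite{tyurin}. The second comes from a contraction factor $1-c/(L_1R)$ per step. Since $F_0$ can be exponential in $L_1R$, both allow the regime to last for order $(L_1R)^2$ steps. The best lower bound involving $L_1$ that we know for \eqref{gd} is $\Omega(L_1R)$. It is due to Rudomanov et al.\ \cite{everest}, applies to all first-order methods, and is nearly attained by an accelerated one.

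Krivchenko \cite{kriv} brought PEP to this setting. He freezes the nonlinear parts of pairwise inequalities and analyzes the resulting one-step \emph{template}, whose parameters include the initial distance $R$, function error $F$ and gradient norm $G$. This gives a better contraction factor for $\eta\approx0.567$. He notes that the tightness of existing bounds is unclear, that templates are conservative, and that a free step size would be a valuable addition.

We solve the many-step problem with bounds on the same three quantities, to leading order. The answer is the value of a convex program in two scalar variables. The main work is to construct functions that attain it.

\paragraph{Contributions.} Below, $\eta\in(0,2)$ is fixed, $L_1R\to\infty$, and the dimension is unrestricted.
\begin{itemize}
\item We prove upper and lower bounds on the iteration count, given $(R,F,G,\varepsilon)$, whose ratio tends to one (Theorem~\ref{main}). We assume $\min\{F,GR\}/\varepsilon\to\infty$ and $\ln(1+L_1^2\varepsilon/L_0)\le\theta L_1R$ with $\theta<1$. The lower bound rests on new sufficient conditions for interpolation (Theorem~\ref{interp}).
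\item The large-gradient regime lasts $(1+o(1))N_*$ steps in the worst case, where
\[
N_*=\eta^{-1}(3/8)^{2/3}(L_1R)^{4/3}.
\]
For $L_1R\ll N\ll N_*$ we find the worst contraction in this regime. Its exponent is quadratic in $N$, so no rate $(1-c/(L_1R))^N$ is tight (Corollary~\ref{contr}).
\item Given only $R$, the worst-case error has a cutoff at $N_*$. After $tN_*$ steps it is exponential in $(L_1R)^{2/3}$ for each fixed $t<1$. For each fixed $t>1$ it is within a factor $3/2$ of the classical value $L_0R^2/(4\eta N)$ (Corollary~\ref{cutoff}).
\item The inequalities of \cite{kriv}, imposed on all iterates and the minimizer, admit data that stay in the large-gradient regime for $(1-o(1))(L_1R)^{3/2}/(\sqrt2\eta)$ steps (Theorem~\ref{barrier}). Templates built from them therefore lose a power of $L_1R$.
\end{itemize}

\section{Preliminaries}

All norms are Euclidean, and $t_+=\max\{t,0\}$. We use the function class of \cite{kriv}, with $L_0,L_1>0$.

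\begin{assum}[Convexity]
The function $f:\R^d\to\R$ is convex and differentiable, and has a minimizer $x_*$.
\end{assum}

\begin{assum}[Symmetric $(L_0,L_1)$-smoothness]
For all $x,y\in\R^d$,
\[
\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\max_{z\in[x,y]}\|\nabla f(z)\|\Big)\|x-y\|.
\]
\end{assum}

Passing to $(L_1^2/L_0)f(x/L_1)$ preserves the method \eqref{gd} and makes $L_0=L_1=1$. \emph{We use this normalization from now on}, and write $\mathcal F$ for the resulting class in all dimensions. To restore units, replace $R,G,F,\varepsilon$ by $L_1R$, $L_1G/L_0$, $L_1^2F/L_0$, $L_1^2\varepsilon/L_0$.

For a run of the method put
\[
g_k=\nabla f(x_k),\quad G_k=\|g_k\|,\quad R_k=\|x_k-x_*\|,\quad \gamma_k=\frac{\eta}{1+G_k},\quad h_k=\gamma_kG_k.
\]
Thus $h_k<2$ is the length of step $k$, and $\gamma_k+h_k=\eta$.

For $R,\varepsilon>0$ and $F,G\in(0,\infty]$, let $\mathcal N(R,F,G,\varepsilon)$ be the largest $N$ such that some run on some $f\in\mathcal F$ satisfies
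\[
R_0\le R,\qquad F_0\le F,\qquad G_0\le G,\qquad F_N\ge\varepsilon.
\]
Asymptotic statements refer to arbitrary sequences of parameters with $R\to\infty$ and $\eta\in(0,2)$ fixed. Implied constants may depend on $\eta$.

\section{Properties of $(L_0,L_1)$-smooth convex functions}

Let $\psi(r)=(1+r)\ln(1+r)-r$, the conjugate of $e^t-1-t$. For $r\ge0$,
\[
\max\Big\{\frac{r^2}{2+r},\ r\ln(1+r)-r\Big\}\le\psi(r)\le r\ln(1+r).
\]
Part (b) of the next lemma is due to Vankov et al.\ \cite[Lemmas 2.5--2.7]{vankov} for $C^2$ functions. We include the short argument for our class.

\begin{lem}\label{basic}
Let $f\in\mathcal F$ and $x,y\in\R^d$.
\begin{enumerate}
\item[(a)] $\nabla f(y)-\nabla f(x)=A(y-x)$ for a symmetric $A$ with $0\preceq A\preceq(1+\max_{[x,y]}\|\nabla f\|)I$.
\item[(b)] With $r=\|\nabla f(x)\|$,
\begin{gather*}
\frac{r^2}{2+3r}\le f(x)-f(x_*)\le e^{\|x-x_*\|}-1,\\
\ip{\nabla f(x)}{x-x_*}\ge f(x)-f(x_*)+\psi(r)\ge\frac{r^2}{1+r}.
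\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
(a) On shrinking convex neighborhoods of $[x,y]$, the gradient is Lipschitz with constant $1+\max_{[x,y]}\|\nabla f\|+o(1)$. Mollify $f$, average the Hessian over $[x,y]$, and take a subsequential limit.

(b) Put $l=1+\|\nabla f(y)\|$. Gr\"onwall's inequality gives $\|\nabla f(z)-\nabla f(y)\|\le l(e^{\|z-y\|}-1)$. Hence, for all $z$,
\[
f(x)+\ip{\nabla f(x)}{z-x}\le f(z)\le f(y)+\ip{\nabla f(y)}{z-y}+l\big(e^{\|z-y\|}-1-\|z-y\|\big).
\]
The choice $y=x_*$, $z=x$ gives the exponential bound. Optimizing over $z$ gives
\[
f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ge l\,\psi\big(\|\nabla f(x)-\nabla f(y)\|/l\big).
\]
Apply this to $x$ and $x_*$ in both orders, and use $\frac1{2+3r}+\frac1{2+r}\ge\frac1{1+r}$.
\end{proof}

Monotonicity of the gradient norm was shown in \cite{gorbunov} for $\eta\le0.567\ldots$. We need it for all $\eta<2$, along with a potential that decreases by the full amount $\gamma_kG_k^2$. Define
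\[
E_k=F_k+\frac{2\eta}{2-\eta}\,\omega(G_k),\qquad \omega(r)=\int_0^r\frac{t\,dt}{1+t}.
\]

\begin{lem}\label{dyn}
The sequences $G_k$, $F_k$ and $R_k$ are nonincreasing, and
\begin{align}
E_k-E_{k+1}&\ge\gamma_kG_k^2,\label{descent}\\
R_k^2-R_{k+1}^2&\ge2\gamma_k(F_k+\psi(G_k))-h_k^2\ge(2-\eta)\gamma_kF_k.\label{dist}
\end{align}
Moreover, $F_k\le E_k=O(F_k)$ and $\gamma_k(E_k-F_k)=O(h_k^2)$.
\end{lem}

\begin{proof}
Let $g(s)=\nabla f(x_k-sg_k)$, and choose $G'>G_k$ with $\gamma_k(1+G')\le2$. Suppose $s\le\gamma_k$ and $\|g\|\le G'$ on $[0,s]$. Lemma~\ref{basic}(a) gives $g(s)=(I-sA)g_k$ with $0\preceq sA\preceq2I$, so $\|g(s)\|\le G_k$. By continuity, $\|g\|\le G_k$ on all of $[0,\gamma_k]$.

We may therefore take $A\preceq(1+G_k)I$. Integrating $\ip{g(s)}{g_k}\ge(1-s(1+G_k))G_k^2$ shows that $F_{k+1}\le F_k$. Also $g_{k+1}=Ug_k$ with $(1-\eta)I\preceq U\preceq I$, and so $I-U\preceq(I-U^2)/(2-\eta)$. By convexity,
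\[
F_k-F_{k+1}\ge\gamma_k\ip{g_{k+1}}{g_k}\ge\gamma_kG_k^2-\frac{\gamma_k}{2-\eta}(G_k^2-G_{k+1}^2).
\]
Since $\gamma_k(G_k^2-G_{k+1}^2)\le2\eta(\omega(G_k)-\omega(G_{k+1}))$, we obtain \eqref{descent}.

For \eqref{dist}, expand the square and use Lemma~\ref{basic}(b), noting that $h_k^2=\eta\gamma_kG_k^2/(1+G_k)$. The last claims follow from $\omega(G_k)\le G_k^2/(1+G_k)\le3F_k$.
\end{proof}

To prove lower bounds we must turn data into functions. For triples $(x_i,g_i,f_i)$ indexed by $\{0,\dots,N,*\}$, always with $(x_*,g_*,f_*)=(0,0,0)$, write
\[
G_i=\|g_i\|,\qquad B_{ij}=f_i-f_j-\ip{g_j}{x_i-x_j}.
\]
We interpolate by conjugation, as in \cite{thg}. The description of the class by a lower bound on the Hessian of the conjugate is from \cite[Proposition 2.4]{vankov}. Hard functions obtained by conjugation on a polytope also appear in \cite{everest}. For sharp constants, it is essential that the logarithm below has coefficient one.

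\begin{teo}[Sufficient conditions for interpolation]\label{interp}
Suppose $\ip n{g_i}\ge\kappa G_i>0$ for $0\le i\le N$, where $\|n\|=1$ and $\kappa\in(0,1]$. Let $K=48+24\ln(1/\kappa)$. Assume that, for $0\le i,j\le N$,
\begin{gather}
B_{ij}\ge G_j\Big(\ln\frac{G_j}{G_i}-2\Big)_++K\frac{\|g_i-g_j\|^2}{\max\{G_i,G_j\}},\label{I1}\\
B_{*j}\ge\psi(G_j),\qquad B_{i*}\ge2G_i.\label{I2}
\end{gather}
Then some $f\in\mathcal F$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$, including $i=*$.
\end{teo}

\begin{proof}
Let $\mathcal K=\{g:\ip ng\ge\kappa\|g\|\}$. Call a continuous function on $\mathcal K$ \emph{admissible} if on each segment $[g,g']$ it is strongly convex with modulus $1/(1+\max\{\|g\|,\|g'\|\})$. This property is preserved by adding affine functions and by taking finite maxima.

It suffices to find admissible functions $\Psi_i\ge0$ with $\Psi_i(g_j)\le B_{ij}$ for all $i,j$. Indeed, set
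\[
H(g)=\max_i\{\ip{x_i}g-f_i+\Psi_i(g)\},\qquad
f(x)=\max_{g\in\operatorname{conv}\{0,g_0,\dots,g_N\}}\{\ip xg-H(g)\}.
\]
The maximizing $g$ is unique, so it equals $\nabla f(x)$. We have $H(g)\ge\ip{x_j}g-f_j$, with equality at $g_j$. Hence $f$ interpolates the data. For $g=\nabla f(x)$ and $g'=\nabla f(y)$, admissibility gives
\[
\ip{x-y}{g-g'}\ge\frac{\|g-g'\|^2}{1+\max\{\|g\|,\|g'\|\}},
\]
so $f\in\mathcal F$.

Take $\Psi_*(g)=\psi(\|g\|)$. It is admissible because $\psi''(r)$ and $\psi'(r)/r$ are at least $1/(1+r)$. For $i\ne*$ we add two convex functions, which supply curvature at small and at large $\|g\|$ respectively.

\emph{Small gradients.} The function $q(g)=2\ip ng/\kappa-\|g\|$ is concave, and $\|g\|\le q(g)\le2\|g\|/\kappa$ on $\mathcal K$. Write a direction as $\xi=ag/\|g\|+\xi_\perp$ with $\xi_\perp\perp g$. Then
\[
\ip{\nabla q}\xi=\frac{aq}{\|g\|}+\frac2\kappa\ip n{\xi_\perp},\qquad \nabla^2q[\xi,\xi]=-\frac{\|\xi_\perp\|^2}{\|g\|}.
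\]
The first identity gives $a^2q^2/\|g\|^2\le2\ip{\nabla q}\xi^2+8\|\xi_\perp\|^2/\kappa^2$. Dividing by $q\ge\|g\|$, we get
\begin{equation}\label{qbound}
\frac{\|\xi\|^2}{\|g\|}\le\frac9{\kappa^2}\Big(\frac{\ip{\nabla q}\xi^2}q-\nabla^2q[\xi,\xi]\Big).
\end{equation}
Put $r=\kappa^2G_i/9$ and $r_0=\kappa r/(2e)$. Let $\chi(t)=t\ln(t/r)-t+r$ on $[0,r]$, and $\chi(t)=0$ for $t\ge r$. Since $\chi$ is convex and nonincreasing, $9\kappa^{-2}\chi(q(g))$ is convex on $\mathcal K$. It takes values in $[0,G_i]$ and vanishes for $\|g\|\ge G_i/9$. If $0<\|g\|\le r_0$, then $\chi'(q)\le-1$ and $\chi''(q)=1/q$. By \eqref{qbound}, its Hessian is then at least $I/\|g\|$.

\emph{Large gradients.} Let $\rho(t)=\int_0^t(\ln(es/r_0))_+\,ds$. The function $\rho(\|g\|)$ is convex, with Hessian at least $I/\|g\|$ for $\|g\|\ge r_0$. Put $p=\rho'(G_i)=\ln(18e^2/\kappa^3)$, so that $8+8p\le K$. Then
\[
\Psi_i(g)=\rho(\|g\|)-\rho(G_i)-\frac p{G_i}\ip{g_i}{g-g_i}+\frac9{\kappa^2}\chi(q(g))
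\]
is admissible and nonnegative.

\emph{Size of $\Psi_i$.} Write $t=\|g\|$ and $\Delta=\|g-g_i\|$. Since $\rho''(s)\le1/s$,
\[
\Psi_i(g)\le\Big(t\ln\frac t{G_i}-t+G_i\Big)+p\Big(t-\frac{\ip{g_i}g}{G_i}\Big)+G_i\mathbf 1_{\{t<G_i/9\}}.
\]
In particular, $\Psi_i(0)\le2G_i$. If $t\le2G_i$, the three terms are at most $\Delta^2/G_i$, $p\Delta^2/(2G_i)$ and $2\Delta^2/G_i$. Their sum is at most $(6+p)\Delta^2/\max\{t,G_i\}$. If $t>2G_i$, then $t\le4\Delta^2/t$, and
\[
\Psi_i(g)\le t\ln(t/G_i)+2pt\le t\big(\ln(t/G_i)-2\big)_++(8+8p)\Delta^2/t.
\]
Thus \eqref{I1} and \eqref{I2} give $\Psi_i(g_j)\le B_{ij}$ in every case.
\end{proof}

\section{Construction of a scalar template for $N$ iterations}

We describe a run by two numbers, its length $S=\sum_{k<N}h_k$ and its total step size $T=\sum_{k<N}\gamma_k$. They satisfy $S+T=\eta N$. Define
\[
D=\ln\frac{\min\{F,GR\}}{\varepsilon},\qquad\Lambda=\ln(1+\varepsilon),\qquad
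C(S,D)=\begin{cases}\dfrac{2S^2}D+SD-\dfrac{D^3}{24},&0<D\le2\sqrt S,\\[8pt]\dfrac83S^{3/2},&D>2\sqrt S.\end{cases}
\]
The value $D=\infty$ is allowed, and the condition $D\to\infty$ includes it. Our template is
\begin{equation}\label{spep}\tag{S-PEP}
\begin{gathered}
\Val=\max\{S+T:\ S,T\ge0,\ W(S,T)\le R^2\},\\
W(S,T)=C(S,D)+2\Lambda S+\Lambda^2+4\varepsilon T.
\end{gathered}
\end{equation}
We will see that $W$ is, to leading order, the squared initial distance needed to produce a run with the given $S$ and $T$.

\begin{lem}\label{var}
For $S>0$,
\[
C(S,D)=\min\Big\{\int_0^D2\sigma(v)(\sigma(v)+v)\,dv:\ \sigma\ge0,\ \int_0^D\sigma=S\Big\}.
\]
With $V=\min\{D,2\sqrt S\}$, the minimizer is $S/V+V/4-v/2$ on $[0,V]$ and zero elsewhere. The function $C(\cdot,D)$ is convex, and its square root is subadditive. For $t\ge1$,
\[
C(S,D)\le tC(S,tD),\qquad \max\Big\{\frac{2S^2}D,\frac83S^{3/2}\Big\}\le C(S,D)\le\frac{2S^2}D+3S^{3/2}.
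\]
\end{lem}

\begin{proof}
The problem is convex. For the stated $\sigma$, the derivative $4\sigma+2v$ of the integrand is constant on $[0,V]$ and no smaller on $(V,D)$. So $\sigma$ is optimal, and integration gives $C$. Convexity in $S$ follows.

Replacing $\sigma$ by $t\sigma$ gives $C(tS,D)\le t^2C(S,D)$. Thus $\sqrt C/S$ is nonincreasing, which implies subadditivity. Replacing $\sigma(v)$ by $t\sigma(tv)$ gives $C(S,D)\le tC(S,tD)$. The lower bounds follow from Cauchy--Schwarz and from monotonicity in $D$. The upper bound is read off the formula.
\end{proof}

The next theorem says that runs are almost feasible for \eqref{spep}. Its proof uses the term $\psi(G_k)$ in \eqref{dist} to limit the number of steps with very large gradients. The same term serves this purpose for an accelerated method in \cite{everest}.

\begin{teo}[Upper bound]\label{upper}
Let $R,D\to\infty$, and consider runs on functions in $\mathcal F$ with $R_0\le R$, $F_0\le e^D\varepsilon$ and $F_N\ge\varepsilon$. Then $TG_N=O(R)$, and
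\[
W(S,T)\le(1+o(1))R^2\ \text{ if }\varepsilon\ge\tfrac15,\qquad 4\varepsilon(S+T)\le(1+o(1))R^2\ \text{ if }\varepsilon<\tfrac15.
\]
\end{teo}

\begin{proof}
\emph{Step 1: rough bounds.} Put $\tau_k=E_k/G_k$ and $w_k=\ln(E_k/\varepsilon)\ge0$. Convexity gives $F_k\le G_kR$, so $\tau_k=O(R)$. By Lemma~\ref{dyn},
\[
w_k-w_{k+1}\ge h_k/\tau_k,\qquad \sum_{k<N}h_k\tau_k=\sum_{k<N}\gamma_kE_k=O(R^2).
\]
Cauchy--Schwarz then gives
\begin{equation}\label{len}
\sum_{k=j}^{i-1}h_k=O\big(R\sqrt{w_j-w_i}\big)\qquad(j\le i\le N).
\end{equation}
Since $E_0=O(e^R)$, the steps with $E_{k+1}\ge1$ have total length $O(R^{3/2})$. At most one step has $E_k\ge1>E_{k+1}$. The steps with $E_k<1$ satisfy $\sum h_k^2\le\eta\sum\gamma_kG_k^2\le\eta$. Hence $\sum_{k<N}h_k^2=O(R^{3/2})$.

Sum \eqref{dist}, and use $R_N\ge(\varepsilon+\psi(G_N))/G_N$ from Lemma~\ref{basic}(b). This yields
\begin{equation}\label{master}
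2\sum_{k<N}\gamma_k\big(E_k+\psi(G_k)\big)+\frac{\varepsilon^2}{G_N^2}+\frac{\psi(G_N)^2}{G_N^2}\le R^2+O(R^{3/2}).
\end{equation}

\emph{Step 2: the end of the run.} Let $\bar w=\min\{\sqrt D,\sqrt R\}$. Let $m\le N$ be the first index with $w_m\le\bar w$, or $m=N$ if there is none. Split $S=S_1+S_2$ and $T=T_1+T_2$ into the sums over $k<m$ and $k\ge m$. Then
\[
\varepsilon T_1\le e^{-\bar w}\sum_{k<m}\gamma_kE_k=o(R^2).
\]
By \eqref{len}, $S_2=O(R\sqrt{\bar w})$. Lemma~\ref{var} therefore gives $C(S_2,D)=o(R^2)$.

By \eqref{descent}, $E_k\ge\varepsilon+G_N^2\sum_{j=k}^{N-1}\gamma_j$. Therefore
\begin{equation}\label{tail}
2\sum_{k=m}^{N-1}\gamma_kE_k+\frac{\varepsilon^2}{G_N^2}\ge2\varepsilon T_2+G_N^2T_2^2+\frac{\varepsilon^2}{G_N^2}\ge4\varepsilon T_2=4\varepsilon T-o(R^2).
\end{equation}
Summing from $k=0$ instead gives $G_N^2T^2\le2\sum\gamma_kE_k=O(R^2)$.

If $\varepsilon<1/5$, then \eqref{len} gives $\varepsilon S=O(\varepsilon R\sqrt{R+\ln(1/\varepsilon)})=o(R^2)$. In this case \eqref{master} and \eqref{tail} finish the proof.

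\emph{Step 3: the beginning of the run.} Let $\varepsilon\ge1/5$. Then $S=O(R^{3/2})$ by \eqref{len}, and $\Lambda\le R$ by Lemma~\ref{basic}(b). For $k\le N$,
\[
\psi(G_k)/G_k\ge\ln G_k-1=w_k+\ln\varepsilon-\ln\tau_k-1\ge w_k+\Lambda-O(\ln R).
\]
Substituting this and \eqref{tail} into \eqref{master}, we get
\[
\sum_{k<m}2h_k(\tau_k+w_k)+2\Lambda S+\Lambda^2+4\varepsilon T\le(1+o(1))R^2.
\]
For $k<m$ define $\sigma=h_k/(w_k-w_{k+1})\le\tau_k$ on $(w_{k+1},w_k]$, and set $\sigma=0$ elsewhere. Then $\int\sigma=S_1$, and the first sum is at least $\int2\sigma(\sigma+v)\,dv$. Since $w_0\le D+O(1)$, Lemma~\ref{var} bounds this below by $(1-o(1))C(S_1,D)$. Finally, subadditivity of $\sqrt C$ gives $C(S,D)\le C(S_1,D)+o(R^2)$.
\end{proof}

\section{Construction of the worst-case functions}

We build the data in a space $L^2(\Omega)$ and then restrict to a finite-dimensional subspace containing them. Inequalities between vectors are meant coordinatewise, that is, pointwise on $\Omega$.

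Given nonzero $g_0,\dots,g_N$ and terminal values $x_N,f_N$, define
\begin{equation}\label{data}
\begin{gathered}
u_k=\frac{g_k}{G_k},\qquad h_k=\frac{\eta G_k}{1+G_k},\qquad\bar g_k=\frac{g_k+g_{k+1}}2,\\
x_k=x_{k+1}+h_ku_k,\qquad f_k=f_{k+1}+h_k\ip{u_k}{\bar g_k}.
\end{gathered}
\end{equation}
These data obey the recursion \eqref{gd}.

\begin{lem}\label{mono}
Suppose $M>0$, all $g_k\ge0$, and $0\le g_k-g_{k+1}\le h_kg_k/M$ for $k<N$. Then
\[
B_{ij}\ge\frac M2\,\frac{\|g_i-g_j\|^2}{\max\{G_i,G_j\}}\quad(0\le i,j\le N),\qquad
B_{ij}\ge\sum_{k=j}^{i-1}h_k\ip{u_k}{g_j-g_k}\quad(j\le i).
\]
\end{lem}

\begin{proof}
For $j\le i$ we have $B_{ij}=\sum_{k=j}^{i-1}h_k\ip{u_k}{g_j-\bar g_k}$ and $\bar g_k\le g_k\le g_j$. This gives the second bound. For the first, use $h_ku_k\ge M(g_k-g_{k+1})/G_j$ and the telescoping identity
\[
2\ip{g_k-g_{k+1}}{g_j-\bar g_k}=\|g_j-g_{k+1}\|^2-\|g_j-g_k\|^2.
\]
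For $i<j$, argue in the same way from $B_{ij}=\sum_{k=i}^{j-1}h_k\ip{u_k}{\bar g_k-g_j}$, using $G_k\le G_i$.
\end{proof}

Our gradients have three blocks of coordinates. In the first, coordinates die out one after another, which makes the path long. Gupta et al.\ \cite{gupta} use this mechanism to obtain long paths on quadratics. The second block adds a weak correlation between gradients of very different sizes, just enough for the logarithm in \eqref{I1}. The third enforces the condition $B_{*j}\ge\psi(G_j)$.

\begin{teo}[Lower bound]\label{lower}
Fix $\delta\in(0,1/4)$. Let $R,D\to\infty$, and let $S,T\ge0$ be numbers with $W(S,T)\le R^2$. For all large $R$ and $D$, there is a run of $N$ steps on some $f\in\mathcal F$, in dimension at most $N+3$, such that
\[
R_0^2\le W(S,T)+O(\delta)R^2,\qquad G_0\le e^D\varepsilon/R,\qquad F_N=\varepsilon,\qquad\eta N\ge(1-o(1))(S+T).
\]
The constant in $O(\delta)$ is absolute.
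\end{teo}

\begin{proof}
All $o(\cdot)$ terms below are taken for fixed $\delta$, and are uniform in indices and coordinates. Note that $\Lambda\le R$ and $S=O(R^{4/3})$. We may assume $S\ge1$, since this changes $W$ by $O(R)$. If $\varepsilon>R^2$, then $T<1$, and we replace $T$ by zero. Step 3 makes up for this loss.

\emph{Step 1: the profile.} Put
\[
P=\sqrt{\varepsilon T+\delta^2R^2}\in[\delta R,R],\qquad V=\min\{D-\ln(1/\delta),\,2\sqrt S\}=O(R^{2/3}).
\]
For $v\in[0,V]$ let
\[
\sigma(v)=\frac SV+\frac V4-\frac v2+R^{1/4},\qquad s(v)=\int_0^v\sigma.
\]
The method will travel the distance $\sigma(v)\,dv$ while the logarithm of the gradient norm drops by $dv$. Since $2S^2/D\le R^2$, we have $S/V=O(R^{2/3}+R/\sqrt D)$. Together with Lemma~\ref{var}, this gives
\begin{equation}\label{profile}
R^{1/4}\le\sigma\le\sigma(0)=o(R),\quad S\le s(V)\le S+o(R),\quad\int_0^V2\sigma(\sigma+v)\,dv\le C(S,D)+o(R^2).
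\end{equation}

\emph{Step 2: a curve of gradients.} Let $\mu$ be the measure on $[0,V]$ with $\mu([0,w])=(1+\delta)/\sigma(w)$. It has an atom at zero, and density $(1+\delta)/(2\sigma^2)$ elsewhere. We work in $L^2(\R)\oplus L^2(\mu)\oplus\R$.

For the first block, let
\begin{equation}\label{bdef}
b(v)(w)=\beta(v-w),\qquad\beta(t)=c_\delta\exp\big(-\max\{(1-\delta)t,\,-t/\delta\}\big),
\end{equation}
where $c_\delta>0$ makes $\int\beta^2=1$. Then $(\int\beta)^2=2(\delta+\frac1{1-\delta})=2+O(\delta)$.

For the second block, let $a(v)(w)=\min\{1,e^{v-w}\}$. For $v\le v'$,
\begin{equation}\label{kernel}
\frac{1+\delta}{\sigma(v)}\le\ip{a(v)}{a(v')}\le(1+R^{-1/4})\frac{1+\delta}{\sigma(v)}.
\end{equation}
Indeed, both functions equal one on $[0,v]$. For $w>v$, their product is at most $e^{v-w}$, and $\sigma(w)^{-2}\le R^{-1/4}(1+w-v)/\sigma(v)$.

For the third block, let
\[
\Lambda_1=(1+\delta)(\Lambda+2),\qquad z(v)=\sqrt{(\Lambda_1+\delta R)^2+2\Lambda_1s(v)},\qquad\alpha(v)=\Lambda_1/z(v).
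\]
Then $z'=\alpha\sigma$, $\alpha\le2/(2+\delta)$, and $|(\ln\alpha)'|\le\sigma(0)/(\delta R)=o(1)$.

Put $\lambda=(1-\|a\|^2-\alpha^2)^{1/2}$. We have $0\le(\|a\|^2)'\le2\|a\|^2=o(1)$. Hence $\lambda$ is bounded away from zero, and $(\ln\lambda)'=o(1)$. Define
\[
u(v)=\big(\lambda(v)b(v),\,a(v),\,\alpha(v)\big),\qquad g(v)=\frac\varepsilon P\,e^vu(v).
\]
Then $\|u(v)\|=1$ and all coordinates are positive. Every coordinate of $g(v)$ has logarithmic derivative in $[0,2/\delta]$. This derivative is at least $1$ in the second block and at least $1/2$ in the third.

\emph{Step 3: the run.} Start from $s_0=s(V)$ and set
\[
v_k=s^{-1}((s_k)_+),\qquad g_k=g(v_k),\qquad s_{k+1}=s_k-h_k.
\]
Let $N$ be the last index with $s_N\ge-P$. Then $v_N=0$. Complete the data by \eqref{data}, with
\[
x_N=Pu(0)+(0,0,z(0)),\qquad f_N=\varepsilon.
\]
We have $G_0=\varepsilon e^V/P\le e^D\varepsilon/R$. The steps have total length at least $S+P-2$. Those with $G_k=\varepsilon/P$ have total length at least $P-4$. Hence
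\[
\eta N=\sum_{k<N}\Big(h_k+\frac{h_k}{G_k}\Big)\ge S+P-2+\frac{P(P-4)}\varepsilon\ge S+1+(1-o(1))T.
\]
Since $\sigma$ is decreasing,
\begin{equation}\label{mesh}
h_k\ge\int_{v_{k+1}}^{v_k}\sigma\ge\sigma(v_k)(v_k-v_{k+1}).
\end{equation}
So $v_k-v_{k+1}\le h_kR^{-1/4}$, and Lemma~\ref{mono} applies with $M=\delta R^{1/4}/2$. It also follows that
\begin{equation}\label{slow}
u_k=(1+o(1))u(v)\quad\text{coordinatewise, for }v\in[v_{k+1},v_k].
\end{equation}

\emph{Step 4: interpolation.} Let $n$ be the normalized indicator of the atom of $\mu$. Then $\ip n{u_k}=\mu(\{0\})^{1/2}\ge1/R$. So we may take $\kappa=1/R$ in Theorem~\ref{interp}, and $K=O(\ln R)$.

Let $j\le i$. Each block contributes a nonnegative amount to the sum in Lemma~\ref{mono}. By \eqref{kernel} and \eqref{mesh}, the second block contributes at least
\begin{equation}\label{block2}
(1+\delta)G_j\sum_{k=j}^{i-1}(v_k-v_{k+1})(1-e^{v_k-v_j})\ge(1+\delta)G_j(v_j-v_i-2)_+.
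\end{equation}
Here we used $\sum(v_k-v_{k+1})e^{v_k-v_j}\le2$, which holds because the mesh is $o(1)$. Average \eqref{block2} and the first bound of Lemma~\ref{mono}, with weights $1/(1+\delta)$ and $\delta/(1+\delta)$. Since $M/K\to\infty$, this proves \eqref{I1}. For $j>i$ the logarithmic term in \eqref{I1} vanishes, and Lemma~\ref{mono} suffices.

Next, $B_{i*}=f_i\ge f_N+B_{iN}$, so
\[
B_{i*}\ge PG_N+\frac M2\frac{(G_i-G_N)^2}{G_i}\ge2G_i.
\]
The first term suffices if $G_N\ge G_i/2$, and the second suffices otherwise.

It remains to bound $B_{*j}$. Since $\ip{g_j}{Pu(0)}\ge\ip{g_N}{Pu(0)}=\varepsilon$,
\[
B_{*j}=B_{Nj}+\ip{g_j}{x_N}-\varepsilon\ge B_{Nj}+G_j\alpha(v_j)z(0).
\]
By \eqref{mesh}, \eqref{slow} and $z'=\alpha\sigma$, the third block contributes to $B_{Nj}$ at least
\[
(1-o(1))G_j\alpha(v_j)\sum_{k=j}^{N-1}\big(z(v_k)-z(v_{k+1})\big)\big(1-e^{(v_k-v_j)/2}\big).
\]
Since $z'\le\sigma(0)$, this sum is at least $z(v_j)-z(0)-4\sigma(0)$. Moreover, $\sigma(0)=o(z(v_j))$ and $\alpha z=\Lambda_1$. Adding the contribution \eqref{block2} of the second block, we obtain
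\[
B_{*j}\ge G_j\big((1-o(1))\Lambda_1+v_j-2\big)\ge G_j(\Lambda+v_j)\ge G_j\ln(1+G_j)\ge\psi(G_j).
\]
Apply Theorem~\ref{interp} in the span of $n,x_N,g_0,\dots,g_N$. It gives a function in $\mathcal F$ on which the method generates exactly our data.

\emph{Step 5: the initial distance.} By \eqref{slow},
\[
0\le x_0\le(1+o(1))\big(X+2Pu(0)\big),\qquad X=\int_0^V\sigma(v)u(v)\,dv+(0,0,z(0)).
\]
By Young's convolution inequality, the first block of $X$ has squared norm at most $(\int\beta)^2\int\sigma^2$. By \eqref{kernel}, the second has squared norm at most
\[
(1+\delta+o(1))\iint\frac{\sigma(v)\sigma(v')}{\sigma(\min\{v,v'\})}\,dv\,dv'=(1+\delta+o(1))\int_0^V2v\sigma(v)\,dv.
\]
The third block equals $z(V)$. With \eqref{profile}, these bounds give
\[
\|X\|^2\le C(S,D)+2\Lambda S+\Lambda^2+O(\delta)R^2.
\]
Also $4P^2=4\varepsilon T+4\delta^2R^2$, so only the cross term $4P\ip{u(0)}X$ remains. If $\varepsilon>R^2$, then $P=\delta R$ and this term is $O(\delta)R^2$. Otherwise $\Lambda=O(\ln R)$, so $\alpha(0)$ and $\|a(0)\|$ are both $o(1)$. The first block contributes at most $\sigma(0)(\int\beta)^2=o(R)$ to $\ip{u(0)}X$. The cross term is then $o(R^2)$.
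\end{proof}

We can now state the main result.

\begin{teo}[Asymptotically exact worst case]\label{main}
Fix $\eta\in(0,2)$ and $\theta\in(0,1)$. If $R\to\infty$, $D\to\infty$ and $\Lambda\le\theta R$, then
\[
\mathcal N(R,F,G,\varepsilon)=(1+o(1))\,\Val/\eta,
\]
where $\Val$ is the value of \eqref{spep}.
\end{teo}

\begin{proof}
The function $W-\Lambda^2$ is convex and vanishes at the origin. So multiplying $(S,T)$ by $t\in[0,1]$ multiplies $W-\Lambda^2$ by at most $t$. Also $R^2-\Lambda^2\ge(1-\theta^2)R^2$.

Every run in the definition of $\mathcal N$ has $F_0\le\min\{F,GR\}=e^D\varepsilon$, so Theorem~\ref{upper} applies. If $\varepsilon\ge1/5$, then $(1-o(1))(S,T)$ is feasible for \eqref{spep}. If $\varepsilon<1/5$, use $\Val\ge(R^2-1)/(4\varepsilon)$. In both cases $\eta N=S+T\le(1+o(1))\Val$.

Conversely, apply Theorem~\ref{lower} to an optimal pair multiplied by $1-c\delta$. If $c=c(\theta)$ is large enough and $\delta$ is small, the resulting run has $R_0\le R$. It also has $G_0\le\min\{F/R,G\}$, and hence $F_0\le F$. Thus $\eta\mathcal N\ge(1-c\delta-o(1))\Val$. Let $\delta\to0$.
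\end{proof}

\section{Worst case contraction rate after $N$ iterations}

In this section the only initial condition is $R_0\le R$. In normalized units the large-gradient regime is $G_k\ge1$. Put $S_*=\eta N_*=(3/8)^{2/3}R^{4/3}$, so that $C(S,\infty)=R^2(S/S_*)^{3/2}$.

\begin{cor}\label{contr}
Fix $\eta\in(0,2)$ and let $R\to\infty$. Consider all runs on $\mathcal F$ with $R_0\le R$ and $G_N\ge1$.
\begin{enumerate}
\item[(a)] The largest possible $N$ is $(1+o(1))N_*$.
\item[(b)] If $N/R\to\infty$ and $N/R^{4/3}\to0$, then
\[
\sup\frac{F_N}{F_0}=\exp\Big(-(2+o(1))\frac{\eta^2N^2}{R^2}\Big).
\]
\end{enumerate}
\end{cor}

\begin{proof}
If $G_N\ge1$, then $F_N\ge1/5$ by Lemma~\ref{basic}(b), and $S=\eta N-O(R)$ by Theorem~\ref{upper}. Conversely, $F_N\ge R$ forces $G_N\ge1$.

(a) Theorem~\ref{upper} with $D=\infty$ gives $S\le(1+o(1))S_*$. For the lower bound, apply Theorem~\ref{main} with $\varepsilon=R$ and $F=G=\infty$. There $\Val\sim S_*$.

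(b) Fix $t>0$ and put $D=2t(\eta N/R)^2$. Then $D\to\infty$ and $D=o(\sqrt N)$, so $C(S,D)\sim2S^2/D$ whenever $S$ has order $N$. Suppose $t<1$ and $F_0\le e^DF_N$. Theorem~\ref{upper} with $\varepsilon=F_N$ gives $R^2/t\le(1+o(1))R^2$, which is impossible for large $R$.

For $t>1$, take $\varepsilon=R$, $F=e^DR$ and $G=\infty$. Then $\Val\sim\sqrt t\,\eta N$. Theorem~\ref{main} and monotonicity of $F_k$ give a run with $F_N\ge R\ge e^{-D}F_0$.
\end{proof}

Let $\Err_N$ be the supremum of $F_N$ over all runs on $\mathcal F$ with $R_0\le R$.

\begin{cor}[Cutoff]\label{cutoff}
Fix $\eta\in(0,2)$. Let $R\to\infty$ and $N/N_*\to t\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $t<1$, then $\ln\Err_N\sim(1-t^{3/2})\dfrac{R^2}{2\eta N}$.
\item[(b)] If $t>1$, then $\Err_N\sim\Big(1+\dfrac{y^3}2\Big)\dfrac{R^2}{4\eta N}$, where $y\in(0,1)$ solves $y^3+2=3ty$.
\end{enumerate}
\end{cor}

\begin{proof}
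Take $F=G=\infty$. Then $\Err_N\ge\varepsilon$ for $N\le\mathcal N$, and $\Err_N\le\varepsilon$ for $N>\mathcal N$. So it suffices to invert Theorem~\ref{main}.

(a) Let $\Lambda=yR^2/S_*$ with $y>0$ fixed. In \eqref{spep} we have $T=o(1)$ and $\Lambda^2=o(R^2)$. Thus $\Val/S_*$ tends to the root $r$ of $r^{3/2}+2yr=1$. This root is strictly decreasing in $y$, and equals $t$ at $y=(1-t^{3/2})/(2t)$.

(b) Let $\varepsilon=y\sqrt{S_*}$ with $y\in(0,1)$ fixed. The terms containing $\Lambda$ are $o(R^2)$, so
\[
\Val\sim\max_{0\le S\le S_*}\Big\{S+\frac{R^2-\frac83S^{3/2}}{4\varepsilon}\Big\}=\frac{R^2}{4\varepsilon}+\frac{\varepsilon^2}3=\frac{y^3+2}{3y}\,S_*.
\]
The last fraction decreases strictly from $\infty$ to $1$ on $(0,1)$. Where it equals $t$, we have $4\eta N\varepsilon/R^2\to3ty/2=1+y^3/2$.
\end{proof}

\section{Conservatism of the existing templates}

The $(L_0,L_1)$ templates of \cite{kriv} are relaxations of Lemma 3 of that paper. In our notation, that lemma states
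\[
B_{ij}\ge\frac{\|g_i-g_j\|^2}{2l_{ij}},\qquad l_{ij}=(1+G_i)e^{\|x_i-x_j\|}.
\]
One might hope to reach $N_*$ by including more iterations and leaving the $l_{ij}$ unfrozen. This fails even if the inequalities are made four times stronger.

\begin{teo}\label{barrier}
Fix $\eta\in(0,2)$ and let $R\to\infty$. There are triples obeying \eqref{gd} with
\[
\|x_0\|\le R,\qquad G_N=1,\qquad N\ge(1-o(1))\frac{R^{3/2}}{\sqrt2\,\eta},
\]
such that $\|x_k\|$, $G_k$ and $f_k$ are nonincreasing, and
\begin{equation}\label{strong}
B_{ij}\ge2\|g_i-g_j\|^2/l_{ij}\qquad\text{for all }i,j\in\{0,\dots,N,*\}.
\end{equation}
\end{teo}

\begin{proof}
Fix $\delta\in(0,1/4)$, and take $b$ from \eqref{bdef}. The function $\zeta(t)=\ip{b(0)}{b(t)}$ is even. It is a convolution of log-concave functions, hence log-concave, and so it is nonincreasing for $t\ge0$. Put $J(t)=\|\int_0^tb(v)\,dv\|$. Then
\[
J(t)^2=t^2\int_{-1}^1(1-|r|)\zeta(tr)\,dr.
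\]
Thus $J(t)/t$ is nonincreasing, and $J(t)^2/t\to\int\zeta=2+O(\delta)$ as $t\to\infty$.

Let $V=(1-\delta)R$, and let $\sigma=(1+\delta)V/J(V)$, a constant of order $\sqrt R$. Set
\[
s_0=\sigma V,\qquad v_k=(s_k)_+/\sigma,\qquad g_k=e^{v_k}b(v_k),\qquad s_{k+1}=s_k-h_k.
\]
Stop at the first $N$ with $s_N\le0$. Complete the data by \eqref{data}, with $x_N=8b(0)$ and $f_N=4$. The monotonicity claims are immediate. Also $G_N=1$ and $\eta N\ge\sigma V\ge(1-O(\delta))R^{3/2}/\sqrt2$. Lemma~\ref{mono} applies with $M=\delta\sigma/2\to\infty$.

As in \eqref{slow}, we may compare sums with integrals coordinatewise. For large $R$ and $j\le i$,
\[
\|x_0\|\le(1+o(1))\sigma J(V)+O(1)\le R,\qquad\|x_j-x_i\|\ge(1-o(1))\sigma J(v_j-v_i)\ge v_j-v_i.
\]
Hence $l_{ij}\ge\max\{G_i,G_j\}$ for all $0\le i,j\le N$, and Lemma~\ref{mono} gives \eqref{strong} for these pairs.

Finally, $\|x_j\|\ge\|x_j-x_N\|\ge v_j$, so $l_{*j}$ and $l_{j*}$ are at least $G_j$. Moreover, $B_{*j}\ge B_{Nj}+4$ and $B_{j*}\ge B_{jN}+4$. Both are at least $4+M(G_j-1)^2/(2G_j)\ge2G_j$. This proves \eqref{strong} for the remaining pairs. Let $\delta\to0$.
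\end{proof}

Write $r=\|x_i-x_j\|$. Since $B_{ij}+B_{ji}=\ip{g_i-g_j}{x_i-x_j}$, inequality \eqref{strong} also gives $\|g_i-g_j\|\le l_{ij}r/2$ and $B_{ji}\le l_{ij}r^2/2$. For $r\le1$ it gives $B_{ij}\ge\|g_i-g_j\|^2/(2+2G_i)$. The data therefore satisfy all of Lemmas 1--4 in \cite{kriv}. By Corollary~\ref{contr}(a), any argument that uses only those inequalities at the iterates and the minimizer overestimates the length of the large-gradient regime by a factor $\Omega((L_1R)^{1/6})$.

\section{Conclusion}

Under the assumptions of Theorem~\ref{main}, the scalar program \eqref{spep} gives the worst case of $(L_0,L_1)$-GD, including the leading constant. No other analysis can improve this iteration count by more than a factor $1+o(1)$. Theorem~\ref{barrier} shows that a template on the iterates and the minimizer needs stronger inequalities than those of \cite{kriv} to reach it. In our proof this role is played by the $\psi$-inequality of Lemma~\ref{basic}(b).

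The results have two limits. They are asymptotic, so they do not replace the bounds of \cite{kriv} for a single step or for moderate $L_1R$. The worst-case functions also use a dimension that grows with $L_1R$. Sharp constants in fixed dimension, and for a bounded error reduction, are not determined here.

\end{document}
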